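# Minimax Regret of Monotone Algorithms for Zeroth-Order Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of separable convex optimization from noisy function values when the decisions given to $N$ groups may never decrease and must remain envy-free. For smooth convex costs, the regret over $T$ rounds is $\widetilde\Theta(NT^{2/3})$ with noise and $\Theta(N)$ without noise. This settles the two cases left open in the table of rates of Salem, Gupta and Kamble. We also obtain the rate for every order of smoothness $\beta\ge1$. It is $\widetilde\Theta(NT^{(\gamma+2)/(2\gamma+2)})$, where $\gamma=\min\{\beta,4\}$ if every cost has a stationary point and $\gamma=\min\{\beta,2\}$ otherwise. The algorithm combines one-sided high-order differences with restarted mirror descent.

*Keywords:* Stochastic optimization, convex bandits, monotone decisions, envy-freeness, markdown pricing, finite differences, minimax regret.

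## 1 Introduction

Learning from noisy function values is a basic task in pricing, lending, dose finding and many other applications. In several of them, a decision can be revised in one direction only. A discount, once granted, is not withdrawn, and a salary is not cut for the sake of an experiment. A learner that moves too far then pays for the mistake in every remaining round.

We study the model of *envy-freeness at the time of decision* of Salem, Gupta and Kamble [1]. There are $N$ groups, and group $i$ has an unknown convex cost $f_i:[0,1]\to\mathbb R$. Given known slacks $s(i,j)\ge0$, the objective and the feasible set are
$$F(x)=\sum_{i=1}^Nf_i(x_i),\qquad \mathcal K=\{x\in[0,1]^N:\ x_j-x_i\le s(i,j)\ \text{for all } i,j\}.$$
A *monotone policy* plays points $x(1)\le x(2)\le\dots\le x(T)$ of $\mathcal K$, where the order is coordinatewise. In round $t$ it observes $Y_i(t)=f_i(x_i(t))+\xi_i(t)$ for every $i$. Its regret is
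$$R_T=\mathbb E\sum_{t=1}^T\big(F(x(t))-F^*\big),\qquad F^*=\min_{\mathcal K}F .$$
For $N=1$, this is markdown pricing with a concave revenue function.

Without monotonicity, convexity suffices for $\widetilde O(\sqrt T)$ regret [2]. Monotone policies attain the same rate if the costs are also smooth and satisfy the Polyak–Łojasiewicz (PL) inequality [1]. For smooth convex costs without the PL inequality, Table 1 of [1] lists two cases as open: noisy feedback, and noiseless feedback with $N>1$. Our contributions are as follows.

1. **Regret bounds for every order of smoothness:** We give a monotone policy with regret $O(NT^{a}\log^3(NT))$, where $a$ is given in Table 1. For smooth convex costs, which correspond to $\beta=2$, we have $a=2/3$.
2. **Matching lower bounds:** Every monotone policy has worst-case regret $\Omega(NT^a)$. Thus monotonicity has a polynomial price at every order of smoothness.
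3. **Noiseless feedback:** For smooth convex costs, we give a monotone policy with regret at most $7N$.

| Smoothness | Convex costs | Convex costs with a stationary point |
|---|---|---|
| $1\le\beta\le2$ | $(\beta+2)/(2\beta+2)$ | $(\beta+2)/(2\beta+2)$ |
| $2\le\beta\le4$ | $2/3$ | $(\beta+2)/(2\beta+2)$ |
| $\beta\ge4$ | $2/3$ | $3/5$ |

*Table 1: The minimax exponent $a$ under noisy feedback.*

**Related work.** The closest work is [1]. Besides its results under the PL inequality, it proves $\widetilde O(1)$ noiseless regret for smooth convex costs when $N=1$. Chen [3] and Jia, Li and Ravi [4] obtain $\widetilde\Theta(T^{3/4})$ regret for one Lipschitz unimodal function. The latter work also treats twice differentiable unimodal functions, with exponent $5/7$. Parametric demand is studied in [5]. Our first lower-bound construction uses the idea from [3, 4] that a monotone policy must inspect every possible turning point. High-order smoothness is exploited without monotonicity in [6, 7], by sampling on both sides of the iterate.

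Our difference operator is the classical backward differentiation formula. We write it as a truncated logarithm of the shift operator, as in [8], and compose it with itself to obtain a second derivative, as in [9]. Integrating a step function of the observations to handle an irregular design is due to Gasser and Müller [10]. The lattice properties of $\mathcal K$ are standard [11, 12], and barrier regularizers were brought to bandit problems in [13].

**Organization.** Section 2 constructs the slope estimators. Section 3 presents the algorithms and their regret bounds, and Section 4 states the lower bounds. Section 5 contains all proofs, and Section 6 concludes.

## 2 One-sided slope estimation

For $\beta\ge1$, put $k=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ be the class of convex functions on $[0,1]$ satisfying $|f^{(j)}|\le1$ for $1\le j\le k$ and
$$|f^{(k)}(x)-f^{(k)}(y)|\le|x-y|^{\beta-k}.$$
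Every member is 1-Lipschitz. If $f$ is not differentiable, $f'$ denotes its left derivative, or its right derivative at $0$.

**Assumption 1.** Each $f_i$ belongs to $\mathcal F_\beta$.

**Assumption 2.** Conditionally on the past and on $x(t)$, we have $\mathbb E\exp(\eta\xi_i(t))\le\exp(\eta^2/2)$ for all $\eta\in\mathbb R$.

We treat the problem both with and without the following condition.

**Assumption 3 (Stationary point).** For each $i$, $f_i'(0)\le0\le f_i'(1)$.

Let $\gamma=\min\{\beta,4\}$ when Assumption 3 is imposed, and $\gamma=\min\{\beta,2\}$ otherwise. In both cases $\mathcal F_\beta\subseteq\mathcal F_\gamma$. For $T\ge2$, set
$$h=T^{-\frac1{2\gamma+2}},\quad \varepsilon=h^\gamma,\quad \rho=h^2,\quad \ell=\log(8NT^4),\quad \omega(u)=\frac1{u^2}+\frac1{h^2}.$$
These choices give
$$T\varepsilon=\frac1{\varepsilon h^2}=T^{\frac{\gamma+2}{2\gamma+2}}.\tag{1}$$
We also fix $c_1=10^3$ and $c_2=10^6$. Constants are not optimized. The rest of this section concerns one group, and we drop the index $i$.

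### 2.1 Backward difference operators

Let $\tau_\delta\Phi(a)=\Phi(a-\delta)$. On polynomials, differentiation equals $-\delta^{-1}\log\tau_\delta$. Keeping four terms of the logarithm gives
$$\mathcal D_\delta=\frac1\delta\sum_{j=1}^4\frac{(I-\tau_\delta)^j}{j}=\frac{25I-23\tau_\delta+13\tau_\delta^2-3\tau_\delta^3}{12}\cdot\frac{I-\tau_\delta}{\delta}.\tag{2}$$
Applied once to an approximate primitive of $f$, this operator estimates $f$. Applied twice, it estimates $f'$. Both estimates use only points to the left of $a$.

**Lemma 1 (Bias).** Let $f\in\mathcal F_\gamma$, and split $[a-8\delta,a]\subseteq[0,1]$ into eight cells of length $\delta$. Suppose that, on each cell, the difference quotient of $\Phi$ is within $\zeta$ of the average of $f$. Then
$$|\mathcal D_\delta\Phi(a)-f(a)|\le6\big(\zeta+(8\delta)^\gamma\big),\qquad |\mathcal D_\delta^2\Phi(a)-f'(a)|\le\frac{60}{\delta}\big(\zeta+(8\delta)^\gamma\big).$$

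*Proof.* See Section 5.1.

### 2.2 Estimation with noisy measurements

Put $x(0)=0$. For $a\in(x(t-1),x(t)]$, define
$$\overline Y(a)=Y(t),\qquad v(a)=x(t)-x(t-1),\qquad \Phi(a)=\int_0^a\overline Y .$$
Thus $v(a)$ is the speed at which the policy passed $a$. After round $t$, these functions are known up to $x(t)$.

**Lemma 2.** Under Assumptions 1 and 2, for any monotone policy, the following event $\mathcal G$ has probability at least $1-1/T$. For every group and every interval $A\subseteq[0,x(T)]$ of length $\delta\ge\rho/16$,
$$\Big|\frac1\delta\int_A(\overline Y-f)\Big|\le\varepsilon+\frac{2\ell}{\varepsilon\delta^2}\int_Av .$$

*Proof.* See Section 5.2.

### 2.3 Slope estimation bounds

Let $x$ be the current position, and let $b\ge0$ be an *anchor* with $u=x-b\ge\rho$. Set
$$w=\tfrac12\min\{u,h\},\qquad \delta=w/8,\qquad \mathcal W=\{w,2w,4w,\dots\}\cap(0,u/2].$$
Define the largest recent average speed $M$ and the margin $E$ by
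$$M=\max_{\rho\le\theta\le u}\frac1\theta\int_{x-\theta}^xv,\qquad E=\frac{c_2\,\ell\,\omega(u)M}{\varepsilon}.\tag{3}$$
The slope bound is
$$B=\max\Big\{\mathcal D_\delta^2\Phi(x)-\frac{c_1\varepsilon}{w},\ \max_{d\in\mathcal W}\frac{\mathcal D_\delta\Phi(x)-\mathcal D_\delta\Phi(x-d)-c_1\varepsilon}{d}\Big\}-E.\tag{4}$$

**Lemma 3.** On $\mathcal G$, we have $B\le f'(x)$ and
$$f(x)-f(y)\le(B+2E)(x-y)+8c_1\varepsilon\qquad\text{for all }y\in[b,x].$$

*Proof.* See Section 5.3.

**Remark 1.** Our bound on the error of the derivative estimate is at least of order $\varepsilon/h$, and this error can accumulate over a long flat stretch. The secants in (4) prevent the accumulation. Apart from the margin $E$, the number $B$ is an $O(\varepsilon)$-subgradient of $f$ on $[b,1]$.

## 3 Monotone mirror descent

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Let
$$\kappa=\frac{24c_2\ell^2}{\varepsilon},\qquad \psi(u)=\kappa\Big(\frac u{h^2}-\frac1u\Big),$$
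so that $\psi'=\kappa\omega$. A group is *active* if its current position is less than $1$.

> **Algorithm 1: Restarted monotone mirror descent**
>
> Initialize $x=\mathbf 0$ and $q=-\mathbf 1$. Run phases $m=0,1,\dots$, and halt when $T$ rounds have been played.
>
> In phase $m$, set $\lambda=2^{-m}$, $n=\lceil8\kappa/(h^2\lambda)\rceil$ and $b=x$.
>
> **Shift.** For $j=1,\dots,n$, play $(b+\frac{j\rho}{n}\mathbf 1)\wedge\mathbf 1$. Call the last point $z$, and set $x=z$.
>
> **Descent.** Repeat the following steps.
>
> 1. For each active group, compute $E_i$ and $B_i$ at $x_i$ with anchor $b_i$, and set $q_i\leftarrow\max\{q_i,B_i\}$. For the other groups, set $E_i=0$. Put $g=q+2E$.
> 2. Play
> $$x^+=\operatorname*{argmin}_{y\in\mathcal K,\ y\ge x}\ \sum_{i\text{ active}}\int_{x_i}^{y_i}\big[g_i+\psi(a-b_i)-\psi(x_i-b_i)\big]\,da .$$
> 3. Set $\mu_i=\psi(x_i^+-b_i)-\psi(x_i-b_i)$ for the groups active at $x$, and $\mu_i=0$ for the others. Set $x\leftarrow x^+$. If $\sum_i\mu_i\le N\lambda/4$, end the phase.

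The vector $q$ stores lower bounds on the slopes and is kept across phases. The margin $2E$ holds back groups that have recently moved too fast to be measured well. Such a group could remain stuck behind its own margin, so each phase begins with a slow shift that gathers fresh data.

**Theorem 1 (Noisy feedback).** Suppose Assumptions 1 and 2 hold, and also Assumption 3 if $\gamma>2$. For all slacks and all $T\ge2$, Algorithm 1 is a monotone policy and satisfies
$$R_T\le C\,N\,T^{\frac{\gamma+2}{2\gamma+2}}\log^3(NT),$$
where $C$ is an absolute constant.

*Proof.* See Section 5.4.

**Remark 2.** Many groups can push a single group forward through the constraints, so an individual margin $E_i$ can be large. The proof controls only $\sum_iE_i$. This suffices for linear dependence on $N$, uniformly over the slacks.

With exact function values, a simpler policy suffices.

**Theorem 2 (Noiseless feedback).** Suppose $\xi\equiv0$ and each $f_i\in\mathcal F_2$. For all slacks and all $T$, there is a monotone policy with $R_T\le7N$.

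*Proof.* See Section 5.5.

**Remark 3.** The order $N$ is optimal. If $\mathcal K=[0,1]^N$ and $f_i(x)=\pm x$ with independent uniform signs, the first round alone has expected regret $N/2$.

## 4 Lower bounds

**Theorem 3.** Let the noise variables be independent standard Gaussians. Consider the costs allowed by Assumption 1, with or without Assumption 3, and let $\gamma$ be defined accordingly. There is $c_\beta>0$ such that, for $\mathcal K=[0,1]^N$, every randomized monotone policy has
$$R_T\ge c_\beta\,N\,T^{\frac{\gamma+2}{2\gamma+2}}$$
on some instance. For any other choice of slacks, the same bound holds without the factor $N$.

*Proof.* See Section 5.6.

**Remark 4.** The exponent $(\beta+2)/(2\beta+2)$ comes from a turning point hidden on a long, nearly flat stretch. The exponents $2/3$ and $3/5$ come from the left endpoint, where the policy has no earlier data to extrapolate from. Additional smoothness does not remove this second obstacle.

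## 5 Proofs

### 5.1 Proof of Lemma 1

The operator $(I-\tau_\delta)^j$ annihilates polynomials of degree less than $j$. Hence $\mathcal D_\delta$ differentiates polynomials of degree at most four exactly.

Let $\pi$ be the Taylor polynomial of $f$ at $a$ of degree $\lceil\gamma\rceil-1\le3$, and let $\Pi$ be a primitive of $\pi$. Then $\mathcal D_\delta\Pi(a)=f(a)$ and $\mathcal D_\delta^2\Pi(a)=\pi'(a)$. Since $|f-\pi|\le(8\delta)^\gamma$ on $[a-8\delta,a]$, the difference quotients of $\Phi-\Pi$ on the eight cells are at most $\zeta+(8\delta)^\gamma$ in absolute value.

By (2), $\mathcal D_\delta(\Phi-\Pi)(a)$ combines these quotients with total absolute weight $16/3$. For $\delta\mathcal D_\delta^2(\Phi-\Pi)(a)$, the total absolute weight is at most $2(16/3)^2<57$. If $\gamma>1$, then $\pi'(a)=f'(a)$. If $\gamma=1$, then $|\pi'(a)-f'(a)|\le1\le(8\delta)^\gamma/\delta$. Both claims follow. ∎

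### 5.2 Proof of Lemma 2

Fix a group. The step $d_t=x(t)-x(t-1)$ is determined before $\xi(t)$ is drawn. For fixed $\eta>0$ and a fixed interval $S$ of rounds, Assumption 2 and Markov's inequality give
$$\Big|\sum_{t\in S}d_t\xi(t)\Big|\le\frac\eta2\sum_{t\in S}d_t^2+\frac\ell\eta\tag{5}$$
with probability at least $1-2e^{-\ell}$. Take a union bound over the $N$ groups, at most $T^2$ intervals, and the values $\eta=2^j\ell/\varepsilon$ with $1\le2^j\le32/\rho$. There are at most $4T$ such values, so the failure probability is at most $8NT^3e^{-\ell}=1/T$.

Suppose all these inequalities hold. For each step with $d_t>0$, let $\alpha_t$ be the fraction of $(x(t-1),x(t)]$ that lies in $A$. Each superlevel set of $\alpha$ consists of consecutive nonzero steps. Integrating (5) over the levels in $(0,1)$ therefore yields
$$\Big|\sum_t\alpha_td_t\xi(t)\Big|\le\frac\eta2\sum_t\alpha_td_t^2+\frac\ell\eta=\frac\eta2\int_Av+\frac\ell\eta .$$
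For $a\in(x(t-1),x(t)]$, we also have $|f(x(t))-f(a)|\le v(a)$. Choosing $2^j\in[1/\delta,2/\delta)$, we obtain
$$\Big|\int_A(\overline Y-f)\Big|\le\Big(1+\frac{\ell}{\varepsilon\delta}\Big)\int_Av+\varepsilon\delta .$$
Divide by $\delta$ and use $\ell/(\varepsilon\delta)\ge1$. ∎

### 5.3 Proof of Lemma 3

Fix $d\in\mathcal W$. The cells of Lemma 1 at $x$ and at $x-d$ lie in $[x-2d,x]$, and $\rho\le2d\le u$. The integral of $v$ over any of these cells is thus at most $2dM$. Also, $\delta\ge\rho/16$ and $\delta^{-2}\le256\,\omega(u)$. By Lemma 2, the hypothesis of Lemma 1 holds with
$$\zeta=\varepsilon+1024\,\ell\,\omega(u)Md/\varepsilon .$$

Put $S_d=(f(x)-f(x-d))/d$. Since $(8\delta)^\gamma\le\varepsilon$, Lemma 1 gives
$$\Big|\frac{\mathcal D_\delta\Phi(x)-\mathcal D_\delta\Phi(x-d)}d-S_d\Big|\le\frac{c_1\varepsilon}d+E,\qquad |\mathcal D_\delta^2\Phi(x)-f'(x)|\le\frac{c_1\varepsilon}w+E,$$
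where the second bound uses $d=w$. Convexity gives $S_d\le f'(x)$, and hence $B\le f'(x)$. The same two bounds give
$$S_d\le B+2E+\frac{2c_1\varepsilon}d,\qquad f'(x)\le B+2E+\frac{2c_1\varepsilon}w .\tag{6}$$

Let $y\in[b,x]$. If $x-y\le w$, combine $f(x)-f(y)\le f'(x)(x-y)$ with (6). Otherwise, take the largest $d\in\mathcal W$ with $d\le x-y$. Since $\max\mathcal W>u/4$, we have $x-y\le4d$. Convexity gives $f(x)-f(y)\le S_d(x-y)$, and (6) completes the proof. ∎

### 5.4 Proof of Theorem 1

The set of vectors in $\mathbb R^N$ satisfying all constraints $x_j-x_i\le s(i,j)$ contains $\mathbf 0$. It is closed under $\vee$, under $\wedge$, and under adding multiples of $\mathbf 1$. In particular, the shifts are feasible, and Algorithm 1 is a monotone policy.

Define the best value still reachable from $x$ by
$$V(x)=\min\{F(y):y\in\mathcal K,\ y\ge x\}.$$
Let $z\le x$ be feasible, and let $y$ attain $V(z)$. Separability gives $F(x\vee y)=F(y)+F(x)-F(x\wedge y)$, and $z\le x\wedge y\le x$. Therefore
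$$V(x)-V(z)\le\max\{F(x)-F(y'):\ y'\in\mathcal K,\ z\le y'\le x\}.\tag{7}$$
The optimality condition of a descent step is
$$\langle g+\mu,\,y-x^+\rangle\ge0\qquad\text{for all }y\in\mathcal K,\ y\ge x.\tag{8}$$

We need four lemmas. The first combines the conditions (8) from different rounds.

Consider a phase in which the descent has so far visited $z=x^0\le x^1\le\dots\le x^r=x$. For $a\in(x_i^{j-1},x_i^j]$, let $g_i(a)$ and $\mu_i(a)$ be the values of $g_i$ and $\mu_i$ in step $j$. Put $p_i(a)=g_i(a)+\mu_i(a)$.

**Lemma 4.** For every $y\in\mathcal K$ with $z\le y\le x$,
$$\text{(i)}\quad\sum_i\int_{y_i}^{x_i}p_i(a)\,da\le0,\qquad\qquad\text{(ii)}\quad\sum_{i:\,x_i>z_i}p_i(x_i)(x_i-y_i)\le0.$$

*Proof.* Apply (8) in step $j$ to the feasible point $y^j=x^{j-1}\vee(y\wedge x^j)$. The number $x_i^j-y_i^j$ is the length of $(x_i^{j-1},x_i^j]\cap(y_i,x_i]$. Summing over $j$ gives (i). For (ii), apply (i) to $x+\alpha(y-x)$, divide by $\alpha$, and let $\alpha\downarrow0$. ∎

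The next lemma holds for every realization of the noise.

**Lemma 5 (Progress).** Phase $m$ has at most $n$ descent steps. Let $q^0$ be the value of $q$ at its start. For every point $\bar x=(b+\sigma\mathbf 1)\wedge\mathbf 1$ with $\sigma\ge0$,
$$\langle q^0,y-\bar x\rangle\ge-N\lambda\|y-\bar x\|_\infty\qquad\text{for all }y\in\mathcal K,\ y\ge\bar x.\tag{9}$$

*Proof.* The values of $\mu_i$ in one phase sum to at most $\psi(1)-\psi(\rho)\le2\kappa/h^2$. Hence fewer than $8\kappa/(h^2\lambda)$ steps can have $\sum_i\mu_i>N\lambda/4$. This proves the first claim.

*Step 1: It suffices to prove (9) at $b$.* Given a feasible $y\ge\bar x$, put $y'=b+y-\bar x$, so that $b\le y'\le y$. If $\bar x_j<1$, then $\bar x_j-b_j=\sigma\ge\bar x_i-b_i$, and so $y_j'-y_i'\le y_j-y_i$. If $\bar x_j=1$, then $y'_j=b_j$, and so $y_j'-y_i'\le b_j-b_i$. Thus $y'\in\mathcal K$. Since $y'-b=y-\bar x$, inequality (9) at $b$ implies (9) at $\bar x$.

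We now use induction on $m$. The case $m=0$ holds because $q^0=-\mathbf 1$ and $\lambda=1$. Assume (9) in phase $m$, and let $x$ be the starting point of any of its descent steps.

*Step 2: A bound on recent motion.* For $\theta>0$, define
$$I_i(\theta)=\int_{\max\{z_i,\,x_i-\theta\}}^{x_i}\mu_i(a)\,da .$$
The points $y=z\vee(x-\theta\mathbf 1)$ and $y'=x\wedge(z+\theta\mathbf 1)$ are feasible, and $x-y=y'-z$. Since $g_i(a)\ge q_i^0$, Lemma 4(i) and (9) at $z$ give
$$\sum_iI_i(\theta)\le-\langle q^0,x-y\rangle=-\langle q^0,y'-z\rangle\le N\lambda\theta.\tag{10}$$

*Step 3: A bound on the margins.* Let $i$ be active, and put $u_i=x_i-b_i\ge\rho$. On $(b_i,z_i]$ we have $v_i=\rho/n$. On $(z_i,x_i]$ we have $\mu_i(a)\ge\kappa\,\omega(u_i)v_i(a)$, because $\psi'=\kappa\omega$ is decreasing.

Let $\Theta=\{1,\frac12,\frac14,\dots\}\cap[\rho,1]$, which has at most $\ell$ elements. Rounding $\theta$ in (3) up to an element of $\Theta$ gives
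$$\omega(u_i)M_i\le\frac{\omega(\rho)\rho}{n}+\frac2\kappa\sum_{\theta\in\Theta}\frac{I_i(\theta)}\theta .$$
The first term is at most $2/(h^2n)\le\lambda/(4\kappa)$. Summing over the active groups and using (10), we get
$$\sum_iE_i\le\frac{c_2\ell}{\varepsilon\kappa}\,N\lambda\Big(\frac14+2\ell\Big)\le\frac{N\lambda}8 .$$

*Step 4: The induction step.* In the last step of the phase, $\sum_i\mu_i\le N\lambda/4$. For every feasible $y\ge x^+$, condition (8) then yields
$$\langle q,y-x^+\rangle\ge-\langle2E+\mu,\,y-x^+\rangle\ge-\frac{N\lambda}2\|y-x^+\|_\infty .$$
This is (9) at the anchor of phase $m+1$. ∎

**Lemma 6 (Cost of a descent).** Let $c_3=8c_1+1$. On $\mathcal G$, every point $x$ played in a descent satisfies
$$F(x)\le F(z)+c_3N\varepsilon,\qquad V(x)\le V(z)+c_3N\varepsilon .$$

*Proof.* Fix a feasible $y$ with $z\le y\le x$ and a group with $x_i>z_i$. Suppose its last nonzero step went from $a$ to $x_i$. Put $a'=\max\{a,y_i\}$ and $d=x_i-a'$.

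In that step $g_i\ge-1$ and $\mu_i\ge\kappa(x_i-a)\ge d/\varepsilon$. Since $f_i$ is 1-Lipschitz,
$$f_i(x_i)-f_i(a')-p_i(x_i)\,d\le2d-d^2/\varepsilon\le\varepsilon .$$
If $y_i<a$, we also apply Lemma 3 at $a$. In that step $p_i(x_i)\ge g_i\ge B_i+2E_i$, so
$$f_i(a)-f_i(y_i)\le p_i(x_i)(a-y_i)+8c_1\varepsilon .$$
In either case,
$$f_i(x_i)-f_i(y_i)\le p_i(x_i)(x_i-y_i)+c_3\varepsilon .$$
Groups with $x_i=z_i$ have $y_i=x_i$. Summing and using Lemma 4(ii) gives $F(x)\le F(y)+c_3N\varepsilon$. The choice $y=z$ proves the first claim, and (7) proves the second. ∎

**Lemma 7 (Cost of a shift).** In every phase,
$$\sqrt{V(z)-F^*}\le\sqrt{V(b)-F^*}+\sqrt{N\varepsilon}.$$

*Proof.* Let $y$ attain $V(b)$. The point $y'=(y+\rho\mathbf 1)\wedge\mathbf 1$ is feasible and satisfies $y'\ge z$. If $\gamma\le2$, then $\rho\le\varepsilon$, and $F(y')\le F(y)+N\varepsilon$ proves the claim.

Let $\gamma>2$, and extend each $f_i$ to $\mathbb R$ by its tangent lines at the endpoints. The extension has a 1-Lipschitz derivative. By Assumption 3, clipping a vector to $[0,1]^N$ does not increase $F$. Clipping also preserves the difference constraints. Hence $\varphi(\sigma)=F(y+\sigma\mathbf 1)-F^*$ is nonnegative on $\mathbb R$.

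The derivative of $\varphi$ is $N$-Lipschitz, so nonnegativity implies $|\varphi'(0)|\le\sqrt{2N\varphi(0)}$. Consequently,
$$V(z)-F^*\le\varphi(\rho)\le\varphi(0)+\rho\sqrt{2N\varphi(0)}+\frac{N\rho^2}2=\Big(\sqrt{\varphi(0)}+\rho\sqrt{N/2}\Big)^2 .$$
Finally, $\rho^2=h^4\le\varepsilon$ because $\gamma\le4$. ∎

*Proof of Theorem 1.* A completed phase $m$ takes at least $2^m$ rounds, so at most $1+\log_2T\le\ell$ phases begin. Work on $\mathcal G$. Since $V(\mathbf 0)=F^*$, Lemmas 6 and 7 show that every played point satisfies
$$V(x)-F^*\le(1+\sqrt{c_3})^2\ell^2N\varepsilon .$$

At a point $\bar x$ played in a shift, Lemma 3 and the monotonicity of $f_i'$ give $q_i^0\le f_i'(\bar x_i)$. By convexity and (9), $F(\bar x)\le V(\bar x)+N\lambda$. This applies in particular to $z$, and Lemma 6 then bounds $F$ along the descent. Every round of the phase therefore has regret at most $N\lambda+C'\ell^2N\varepsilon$, for an absolute constant $C'$.

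A phase has at most $2n$ rounds, and $n\lambda\le9\kappa/h^2$. The regret outside $\mathcal G$ is at most $NT$. Thus
$$R_T\le\frac{18\,\ell N\kappa}{h^2}+C'\ell^2NT\varepsilon+N .$$
Substituting $\kappa$ and using (1) completes the proof. ∎

### 5.5 Proof of Theorem 2

Let $\sigma=T^{-2}$. The policy first plays $x=\mathbf 0$, and then alternates two kinds of rounds.

* *Probe.* Play $z=(x+\sigma\mathbf 1)\wedge\mathbf 1$. Set $g_i=(f_i(z_i)-f_i(x_i))/\sigma+\sigma$ if $z_i<1$, and $g_i=0$ otherwise.
* *Step.* Play the minimizer $x^+$ of $\langle g,y\rangle+\frac12\|y-z\|_2^2$ over feasible $y\ge z$. Set $x\leftarrow x^+$.

Coordinates with $z_i=1$ are fixed and contribute nothing to the inner products below. Put $p=g+x^+-z$. Optimality gives $\langle p,y-x^+\rangle\ge0$ for all feasible $y\ge z$. If $z_i<1$, then $f_i'(z_i)\le g_i\le f_i'(z_i)+\sigma$, and so
$$0\le p_i-f_i'(x_i^+)\le\sigma+x_i^+-z_i .$$

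For feasible $y$ with $z\le y\le x^+$, convexity gives $F(x^+)-F(y)\le\langle p,x^+-y\rangle\le0$. By (7), a step does not increase $V$. A probe increases $V$ by at most $N\sigma$, so $V-F^*\le NT\sigma$ throughout.

For feasible $y\ge x^+$,
$$F(x^+)-F(y)\le\langle p-\nabla F(x^+),\,y-x^+\rangle\le N\sigma+\|x^+-z\|_1 .$$
A step therefore has regret at most $2NT\sigma+\|x^+-z\|_1$. There are at most $T/2$ steps, and the total $\ell_1$ movement is at most $N$. The steps and the first round thus cost at most $3N$.

Each probe costs at most $N\sigma$ more than the preceding round, so the probes cost at most $4N$. ∎

### 5.6 Proof of Theorem 3

We first bound the Bayes regret for $N=1$. Take $\nu\ge1$ and $\Delta\le1/8$, together with $J$ disjoint intervals $(a_j,a_j+\Delta]\subseteq[0,1/2]$. For a small constant $c>0$ depending only on $\beta$, put $\alpha=c\Delta^{\nu-1}/2$ and
$$\phi_0(x)=-\alpha x+\alpha(4x-3)_+^{\beta+1},\qquad \phi_j(x)=\phi_0(x)+c(x-a_j)_+^\nu\quad(1\le j\le J).$$
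These functions are convex and have the following properties.

* Under $\phi_0$, a point $x\le1/2$ has regret at least $\alpha/4$, by comparison with $3/4$.
* Under $\phi_j$, a point $x\ge a_j+\Delta$ has regret at least $\alpha\Delta$. This follows from convexity and $\phi_j(a_j+\Delta)-\phi_j(a_j)=\alpha\Delta$.
* The difference $\phi_j-\phi_0$ vanishes on $[0,a_j]$ and lies in $[0,2\alpha\Delta]$ on $(a_j,a_j+\Delta]$.

Give $\phi_0$ prior mass $1/2$, and give each other function mass $1/(2J)$. Let $P_j$ be the law of the interaction under $\phi_j$. Under $P_0$, let $n_0$ be the expected number of plays in $[0,1/2]$, and let $n_j$ be the expected number in $(a_j,a_j+\Delta]$. Then $\sum_{j\ge1}n_j\le n_0$, and the Bayes regret is at least $\alpha n_0/8$.

Suppose that
$$n_0\le\min\Big\{\frac T8,\ \frac J{16\alpha^2\Delta^2}\Big\}.\tag{11}$$
Let $A_j=\{x(\lceil T/2\rceil)>a_j+\Delta\}$. Outside $A_j$, at least $T/2$ plays lie in $[0,1/2]$. Hence $P_0(A_j)\ge3/4$.

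Let $\widetilde P_j$ be the law under the function that equals $\phi_j$ on $[0,a_j+\Delta]$ and $\phi_0$ elsewhere. The event $A_j$ is decided before any observation is received beyond $a_j+\Delta$, so $\widetilde P_j(A_j)=P_j(A_j)$. The chain rule gives $\mathrm{KL}(P_0\|\widetilde P_j)\le2\alpha^2\Delta^2n_j$. By the Pinsker and Jensen inequalities,
$$\frac1J\sum_{j=1}^JP_j(A_j)\ge\frac34-\alpha\Delta\sqrt{\frac{n_0}J}\ge\frac12 .$$
On $A_j$, monotonicity forces regret at least $\alpha\Delta T/2$ under $\phi_j$. The Bayes regret is then at least $\alpha\Delta T/8$.

Whether or not (11) holds, the Bayes regret is therefore at least
$$c'\min\{J\Delta^{-\nu-1},\ T\Delta^\nu\},\tag{12}$$
where $c'>0$ depends only on $\beta$. We use three choices of parameters.

1. Take $\nu=\beta$, $\Delta=\frac18T^{-1/(2\beta+2)}$, $a_j=j\Delta$ and $J=\lfloor1/(2\Delta)\rfloor-1\ge1/(4\Delta)$. Then (12) has order $T^{(\beta+2)/(2\beta+2)}$.
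2. Take $\nu=2$, $\Delta=\frac18T^{-1/5}$, $J=1$ and $a_1=0$. Then (12) has order $T^{3/5}$.
3. Take $\nu=1$, $\Delta=\frac18T^{-1/3}$, $J=1$ and $a_1=0$. Then (12) has order $T^{2/3}$.

For small $c$, all these functions belong to $\mathcal F_\beta$. Indeed, $\alpha\le c$, the $k$th derivative of $(x-a)_+^\beta$ is $(\beta-k)$-Hölder uniformly in $a$, and in the last two cases $\phi_1-\phi_0$ is a polynomial on $[0,1]$. The first two families also satisfy Assumption 3. The largest applicable exponent is $(\gamma+2)/(2\gamma+2)$.

For $\mathcal K=[0,1]^N$, draw the $N$ costs independently from the prior. The decisions for group $i$ form a randomized one-dimensional monotone policy, whose internal randomness includes the costs and noise of the other groups. Regret is additive over the groups, which gives the factor $N$.

For arbitrary slacks, draw $f_1$ from the prior and set the other costs to zero. Since $a\mathbf 1\in\mathcal K$ for all $a\in[0,1]$, we have $F^*=\min f_1$, and the one-dimensional bound applies. ∎

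## 6 Conclusions

We determined the minimax regret of monotone, envy-free convex optimization in both $N$ and $T$, for every order of smoothness. The rate is tight up to a factor $\log^3(NT)$ with noise, and up to a constant for smooth costs without noise. Smoothness improves the exponent up to order two in general, and up to order four when the costs have stationary points.

It remains to close the logarithmic gap and to adapt to unknown smoothness. Another direction is the setting in which only the total cost of all groups is observed.
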